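\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dir}{dir}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}
\numberwithin{equation}{section}

\title{Enumerating Active Sets Is Optimal\\ in Few Parallel Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a smooth strongly convex function, $r$ linear inequalities of which
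$d$ are active at the optimum, and a black box that minimizes the function
over affine spaces, the method of Neimand and Sab\u{a}u finds the exact
optimum in $d+1$ parallel rounds with $O(r^d)$ calls. We ask whether any
better use can be made of a small active set. We allow calls on arbitrary
affine spaces and let the black box return all derivatives at the
minimizer. Even so, a deterministic algorithm with $k$ rounds needs
$\binom rd/(ek)^d$ calls, and a randomized one needs
$(cr/(kd\log r))^d$. A deterministic algorithm whose calls have
co-dimension at most $d$ needs exactly $\binom rd$ of them, however many
rounds it takes. In a fixed dimension $n\ge36d^2$, the optimal exponent of
$r$ for $k$ rounds lies between $d-24kd^2/\sqrt n$ and $dn/(n+k-1)$.
\end{abstract}

\section{Introduction}

An active set method reduces minimization under linear inequalities to a
series of minimizations under linear equalities. Neimand and Sab\u{a}u
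\cite{NS} treat the equality-constrained solver as a black box and call it,
in parallel, on intersections of the constraint hyperplanes. Their
Algorithm~1 goes through these intersections in order of co-dimension and
stops at the first one that yields the optimum. It is exact, and its number
of calls is bounded independently of the conditioning of the objective.

The stopping rule makes the method output sensitive. If $d$ of the $r$
constraints are active at the optimum, it takes at most $d+1$ rounds and
$\sum_{i\le d}\binom ri$ calls, in any dimension. This is still the cost
of trying every candidate. One would expect adaptivity to reduce it, since
$k$ rounds of ordinary parallel search bring $N$ candidates down to about
$N^{1/k}$ tests. The black box also accepts affine spaces other than
intersections of the given hyperplanes, which is enough to run cutting
plane methods. So we ask: \emph{can a method with few rounds find an
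optimum with $d$ active constraints in substantially fewer than $r^d$
calls?}

In low dimension it can, by the sampling technique of Clarkson
\cite{Clarkson}; see also Alon and Megiddo \cite{AM}. That technique needs
every subproblem to be determined by few constraints. A small active set at
the optimum does not guarantee this.

The lower bounds we know of do not settle the question. Disser and Mosis
\cite{DM} and Bach et al.\ \cite{BDHM} treat all pivot rules of the
classical active set method, but they maximize objectives that are not
concave. The parallel lower bounds of Nemirovski \cite{Nem} and Bubeck et
al.\ \cite{BJLLS} concern gradient oracles. The closest work is on unique
sink orientations, which abstract convex minimization over an orthant
\cite{GS}. Schurr and Szab\'o \cite{SS} proved an almost quadratic query
bound for them, Batziou et al.\ \cite{BFHS} an almost cubic one, and
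Balig\'acs, Disser and Mosis \cite{BDM} a superpolynomial one. Those
orientations are not shown to come from convex functions, their queries
correspond only to coordinate subspaces, and the bounds are not stated in
terms of the size of the active set.

\emph{Contributions of the Paper:} We show that the answer is no. For a
fixed number of rounds and of active constraints, enumeration is optimal
among deterministic algorithms up to a constant factor
(Theorem~\ref{thm:rounds}). Among deterministic algorithms that stay in
co-dimension at most $d$, it is optimal up to a factor $1+o(1)$, with no
limit on rounds (Theorem~\ref{thm:codim}). Randomization saves at most a
further polylogarithmic factor (Theorem~\ref{thm:random}). The exponent is
already close to $d$ in a dimension that does not depend on $r$
(Theorem~\ref{thm:fixed}).

To give a sense of scale, fix $d$. One round with $\binom rd$ calls solves
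the problem. With $r^{o(1)}$ rounds, random choices and arbitrary affine
spaces, $r^{d-o(1)}$ calls are still needed.

Two ideas in the proofs are borrowed. Spending one hidden random choice per
round goes back to Karp, Upfal and Wigderson \cite{KUW} and to \cite{Nem}.
Ending with a small set of coordinates that no earlier answer has excluded
is the plan of \cite{SS,BFHS}. Our work is to carry these out with a smooth
convex function, against calls on arbitrary affine spaces.

Section~\ref{sec:problem} sets up the problem and describes the adversary.
Section~\ref{sec:proofs} proves the lower bounds for the orthant.
Section~\ref{sec:fixed} gives lower and upper bounds in fixed dimension.

\section{The Problem}\label{sec:problem}

\subsection{Definitions}

Throughout, $1\le d\le r$ and $k,Q\ge1$ are integers, $[r]=\{1,\dots,r\}$,
and a $d$-set is a subset of $[r]$ with $d$ elements.

\begin{definition}
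Let $P=\{x\in\R^n\mid\sigma_i(x)\ge0\text{ for }i\in[r]\}$, where the
$\sigma_i$ are affine functions. The \textbf{active set} of $x\in P$ is
$T(x)=\{i\mid\sigma_i(x)=0\}$. We call $P$ a \textbf{cone} if each
$\sigma_i$ is linear, and then write $\sigma_i(x)=\ip{a_i}{x}$.
\end{definition}

\begin{example}
The \textbf{orthant} is the cone with $n=r$ and $\sigma_i(x)=x_i$. In any
cone, $T(x+\delta v)=T(x)\cap T(v)$ for $x,v\in P$ and $\delta>0$.
\end{example}

\begin{definition}
A function $f:\R^n\to\R$ is \textbf{strongly convex} if $f-\mu\|\cdot\|^2$
is convex for some $\mu>0$. It is \textbf{admissible} if it is strongly
convex and $C^\infty$, and its minimizer $x^*$ over $P$ has $|T(x^*)|=d$.
\end{definition}

\begin{definition}
A \textbf{call} is a nonempty affine subspace $A\subseteq\R^n$. Its space
of directions is $\dir A=A-A$. The \textbf{reply} consists of the minimizer
$x_A$ of $f$ over $A$, the value $f(x_A)$, and all derivatives of $f$ at
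$x_A$.
\end{definition}

\begin{example}
A call on a single point evaluates $f$ and its derivatives there. A call on
$\{\sum_i\lambda_i\sigma_i=0\}$ imposes one aggregated constraint.
\end{example}

\begin{definition}
A deterministic $(k,Q)$-\textbf{algorithm} knows $P$ and $d$. It makes at
most $Q$ calls in total, in $k$ rounds, choosing the calls of each round
from the replies of earlier rounds. It then outputs a point. It is
\textbf{correct} if it outputs $x^*$ for every admissible $f$. A randomized
$(k,Q)$-algorithm also depends on a random seed, its calls and output being
measurable functions of the seed and the replies. It is correct if it
outputs $x^*$ with probability at least $1/2$ for every admissible $f$.
\end{definition}

Computation between calls is free. We assume that an algorithm is defined,
and respects its limits, on every sequence of replies. This loses nothing,
since it can be cut off on sequences that no admissible function produces.

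\begin{example}\label{ex:enumerate}
The point $x^*$ minimizes $f$ over $\{\sigma_i=0\text{ for }i\in T(x^*)\}$.
So we may call the corresponding space for every $d$-set, when it is
nonempty, and output the best feasible minimizer. This is a correct
$(1,\binom rd)$-algorithm whose calls have co-dimension at most $d$.
Algorithm~1 of \cite{NS} does not need to know $d$, and for fixed $d$ it
makes at most $(1+o(1))\binom rd$ such calls.
\end{example}

\subsection{The Adversary}\label{sec:adversary}

The adversary answers from a function that is smooth except at one point.

\begin{definition}
For a finite nonempty $G\subset\R^n$, let $h_G(y)=\max_{g\in G}\ip gy$. A
function $f$ has a $G$-\textbf{corner} at $o$ if it is strongly convex, is
$C^\infty$ away from $o$, and has one-sided directional derivative $h_G(y)$
at $o$ in every direction $y$. A run of an algorithm on such an $f$ is
\textbf{clean through round} $t$ if no call of the first $t$ rounds has
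$x_A=o$.
\end{definition}

\begin{remark}\label{rem:descent}
We have $x_A\ne o$ if $o\notin A$, and also if some $y\in\dir A$ has
$h_G(y)<0$.
\end{remark}

The corner is the current optimum, and $G$ records the active sets that are
still possible. To keep the run clean, the adversary can move the corner
off a call, or shrink $G$ until the call contains a descent direction. The
next definition tells it which to do.

\begin{definition}\label{def:lines}
Let $P$ be a cone, $o\in P$, and $V\subset P$ finite. For a call $A$, put
\[
 V(A)=\{v\in V\mid o+\R v\subseteq A\},\qquad
 I(A)=\bigcap_{v\in V(A)}T(v),\qquad
 y_A=-\sum_{v\in V(A)}v.
\]
The empty intersection is $[r]$.
\end{definition}

On the orthant, take $V=\{0,1\}^r$ and let $\one_D$ be the indicator vector
of $D$. The adversary keeps a family $\D$ of $d$-sets, the
\emph{candidates}, and a function with a $\{\one_D\mid D\in\D\}$-corner at
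a point $o$. At first $o=0$ and every $d$-set is a candidate. When it
receives the calls of a round, it does the following.
\begin{enumerate}
\item For $v\in V$, let $\D(v)$ consist of the candidates
$D\subseteq T(v)$ such that $D\not\subseteq I(A)$ for every call $A$ of
this round with $v\in V(A)$.
\item Choose $v$ to maximize $|\D(v)|$, and replace $\D$ by $\D(v)$.
\item Move the corner to $o+\delta v$ for a small $\delta>0$, keeping all
earlier replies, and answer the round from the new function.
\end{enumerate}
After the last round it rounds off the corner, so that a surviving
candidate becomes the active set.

\subsection{An Example Running the Adversary}

\begin{example}
Let $r=4$ and $d=1$. Suppose the first round calls $\{0\}$,
$\{x_1+x_2+x_3+x_4=0\}$, $\{x_1=0\}$ and $\{x_2=0\}$. Initially
$h_G(y)=\max_iy_i$, so all four calls would have the corner as their
minimizer. The adversary takes $v=(1,0,0,0)$. The new corner $\delta v$
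lies off the first three calls, at the price of the candidate $\{1\}$. It
lies on the fourth call $A$, which has $I(A)=\{2\}$ and $y_A=-(4,0,4,4)$.
So $\{2\}$ is dropped as well. Now $h_G(y)=\max(y_3,y_4)$ and
$h_G(y_A)<0$. The run is clean, and $\{3\}$ and $\{4\}$ survive.
\end{example}

\section{Lower Bound Proofs}\label{sec:proofs}

We first show that a corner can be moved and reshaped without changing
earlier replies. The theorems then follow by counting candidates.

\subsection{Preliminary Proofs}

\begin{lemma}\label{lem:model}
For every finite nonempty $G$ and $\varepsilon>0$, there is a function
$\psi$ with a $G$-corner at $0$ such that
$h_G\le\psi\le h_G+\varepsilon\|\cdot\|^2$. If $|G|=1$, then $\psi$ is
$C^\infty$ everywhere.
\end{lemma}

\begin{proof}
Let $\gamma=\varepsilon/(1+\ln|G|)$ and
\[
 \psi(y)=\max_\pi\Big\{\sum_{g\in G}\pi_g\ip gy
          +\gamma\,(1+H(\pi))\,\|y\|^2\Big\}.
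\]
Here $\pi$ ranges over probability vectors on $G$, and
$H(\pi)\in[0,\ln|G|]$ is its entropy. The two bounds follow, and they
determine the directional derivative at $0$. The function
$\psi-\gamma\|\cdot\|^2$ is a maximum of convex functions, so it is convex.
For $y\ne0$ and $\tau=\gamma\|y\|^2$, the Gibbs variational formula gives
$\psi(y)=\tau+\tau\ln\sum_g e^{\ip gy/\tau}$, which is smooth. If $|G|=1$,
then $\psi$ is quadratic.
\end{proof}

\begin{lemma}[Moving a Corner]\label{lem:move}
Let $f$ have a $G$-corner at $o$, let $G'$ be finite and nonempty, and let
$\rho>0$. For every $o'$ sufficiently close to $o$, including $o'=o$, there
is a function $f'$ with a $G'$-corner at $o'$ that agrees with $f$ near
every point $x$ satisfying
\begin{equation}\label{eq:safe}
 \|x-o\|\ge\rho\qquad\text{and}\qquad h_{G'}(x-o)\le h_G(x-o).
\end{equation}
If $|G'|=1$, then $f'$ is $C^\infty$ everywhere.
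\end{lemma}

\begin{proof}
Choose $\mu>0$ with $f-\mu\|\cdot\|^2$ convex. Then
\[
 f(x)\ge f(o)+h_G(x-o)+\mu\|x-o\|^2\qquad\text{for all }x.
\]
Take $\psi$ from Lemma~\ref{lem:model} for $G'$ and $\varepsilon=\mu/4$.
Put $\omega=\mu\rho^2/8$ and
\[
 \varphi(x)=f(o)+\omega+\psi(x-o').
\]
With $\Delta=\|o'-o\|$ and $K=\max_{g\in G'}\|g\|$, we have
\[
 \psi(x-o')\le h_{G'}(x-o)+K\Delta
   +\tfrac\mu2\|x-o\|^2+\tfrac\mu2\Delta^2.
\]
So $f(x)-\varphi(x)\ge3\omega-K\Delta-\mu\Delta^2/2$ whenever
\eqref{eq:safe} holds. On the other hand, the values of $\varphi-f$ at $o$
and at $o'$ both tend to $\omega$ as $\Delta\to0$. Thus, for small
$\Delta$, we have $f-\varphi>\omega/2$ at all points satisfying
\eqref{eq:safe}, and $\varphi-f>\omega/2$ at $o$ and $o'$.

We join $f$ and $\varphi$ by the usual smooth maximum; see
\cite{Azagra}. Convolving the absolute value with an even bump function
gives a convex $C^\infty$ function $\chi$ with $|\chi'|\le1$ and
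$\chi(u)=|u|$ for $|u|\ge\omega/2$. Let
\[
 M(a,b)=\tfrac12\big(a+b+\chi(a-b)\big),\qquad f'=M(f,\varphi).
\]
The function $M$ is smooth, convex, and nondecreasing in each argument, and
$M(a+c,b+c)=M(a,b)+c$. Hence
\[
 f'-\mu'\|\cdot\|^2=M\big(f-\mu'\|\cdot\|^2,\ \varphi-\mu'\|\cdot\|^2\big)
\]
is convex for small $\mu'>0$. Since $M(a,b)=\max(a,b)$ when
$|a-b|\ge\omega/2$, we have $f'=f$ near every point satisfying
\eqref{eq:safe}, and $f'=\varphi$ near $o$ and $o'$. Away from $o$ and $o'$
both $f$ and $\varphi$ are smooth. All the claims follow.
\end{proof}

\begin{corollary}\label{cor:replay}
In Lemma~\ref{lem:move}, take $\|o'-o\|<\rho$. If the minimizer $x_A$ of
$f$ over a call $A$ satisfies \eqref{eq:safe}, then $f'$ gives the same
reply to $A$, and $x_A\ne o'$. If $G'\subseteq\conv G$, the second
condition in \eqref{eq:safe} always holds.
\end{corollary}

\begin{proof}
The point $x_A$ is a local minimizer of $f'$ over $A$. By strong convexity
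it is the unique minimizer. The other statements are immediate.
\end{proof}

A deterministic run has finitely many replies. If it is clean through round
$t$, we can therefore choose $\rho$ below all the distances $\|x_A-o\|$ in
those rounds. For any $G'\subseteq\conv G$ and any $o'$ close enough to
$o$, the first $t$ rounds on $f'$ are then unchanged and still clean. In
particular, the calls of round $t+1$ are unchanged.

\begin{lemma}\label{lem:finish}
Let $P$ be the orthant, and let $f$ have a $G$-corner at $o\in P$. Suppose
that some nonnegative $g\in G$ has as its support a $d$-set
$D\subseteq T(o)$. If the whole run of a deterministic algorithm on $f$ is
clean, then the algorithm is not correct.
\end{lemma}

\begin{proof}
Apply Corollary~\ref{cor:replay} with $G'=\{g\}$ and
$o'=o+\delta\one_{[r]\setminus D}$. For all small $\delta>0$, the run on
$f'$ is the same as on $f$. The function $f'$ is smooth,
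$\nabla f'(o')=g$, and $T(o')=D$. As $\ip g{x-o'}=\ip gx\ge0$ on $P$, the
point $o'$ minimizes $f'$ over $P$, and $f'$ is admissible. Choose $\delta$
so that $o'$ is not the output. (If $d=r$, the only possible optimum is $0$.
We exclude this trivial case, and assume $d<r$ here and in all the lower
bounds.)
\end{proof}

\begin{lemma}\label{lem:lines}
In the setting of Definition~\ref{def:lines}, let $v\in V$.
\begin{enumerate}
\item If $v\notin V(A)$, then $o+\delta v\in A$ for at most one $\delta$.
\item If $v\in V(A)$, then $I(A)\subseteq T(v)$.
\item We have $y_A\in\dir A$ and $\sigma_i(y_A)\le0$ for all $i$, with
equality exactly when $i\in I(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An affine space that contains $o+\delta v$ for two values of $\delta$
contains $o+\R v$. The second statement holds by definition. For the third,
every $v\in V(A)$ lies in $\dir A$ and has $\sigma_i(v)\ge0$ for all $i$.
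\end{proof}

\subsection{Few Rounds}

\begin{theorem}\label{thm:rounds}
For $d<r$, every correct deterministic $(k,Q)$-algorithm for the orthant
has
\[
 Q>\frac1{(ek)^d}\binom rd .
\]
\end{theorem}

\begin{proof}
Suppose not, and run the adversary of Section~\ref{sec:adversary}. Let
$p=1/(k+1)$, and let $Q_t$ be the number of calls in round $t$. We claim
that after round $t$ it has a point $o_t\in P$, a family $\D_t$ of $d$-sets
contained in $T(o_t)$, and a function $f_t$ with a
$\{\one_D\mid D\in\D_t\}$-corner at $o_t$, such that the run on $f_t$ is
clean through round $t$ and
\begin{equation}\label{eq:count}
 |\D_t|\ge(1-p)^{td}\binom rd
   -\Big(\frac{1-p}p\Big)^d(Q_1+\dots+Q_t).
\end{equation}
The right side is positive for $t\le k$, because
\[
 p(1-p)^{k-1}=\frac1k\Big(\frac k{k+1}\Big)^k>\frac1{ek}.
\]
Lemma~\ref{lem:model} gives the claim for $t=0$.

For the inductive step, use Definition~\ref{def:lines} with $o=o_{t-1}$.
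Draw $v\in\{0,1\}^r$ with independent coordinates, each equal to $1$ with
probability $p$. A candidate lies in $T(v)$ with probability $(1-p)^d$.
Consider a call $A$ of round $t$, and put $j=|I(A)|$. It removes at most
$\binom jd$ candidates, and only when $v\in V(A)$. By
Lemma~\ref{lem:lines}.2, this has probability at most $(1-p)^j$. Since
$\binom jd p^d(1-p)^{j-d}\le1$, we get
\[
 \mathbb E\,|\D(v)|\ge(1-p)^d|\D_{t-1}|-\Big(\frac{1-p}p\Big)^dQ_t.
\]
So $\D_t=\D(v)$ satisfies \eqref{eq:count} for the maximizing $v$.

Let $o_t=o_{t-1}+\delta v$. Take $\delta>0$ small enough that
Corollary~\ref{cor:replay} gives a function $f_t$ with the required corner
and the same clean first $t-1$ rounds. By Lemma~\ref{lem:lines}.1, we may
also assume that $o_t$ lies on no call $A$ of round $t$ with
$v\notin V(A)$. For each of the other calls, no $D\in\D_t$ is contained in
$I(A)$. Lemma~\ref{lem:lines}.3 then gives $\ip{\one_D}{y_A}<0$ for all
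$D\in\D_t$. By Remark~\ref{rem:descent}, the run is clean through round
$t$. Finally, every $D\in\D_t$ lies in $T(o_{t-1})\cap T(v)=T(o_t)$.

This proves the claim. Lemma~\ref{lem:finish}, applied to $f_k$, shows that
the algorithm is not correct.
\end{proof}

\subsection{Small Co-dimension}

When the calls have small co-dimension, the corner need not move, and the
number of rounds no longer matters. The adversary instead keeps the sizes
of the Lagrange multipliers undecided.

\begin{lemma}\label{lem:volume}
Let $\Lambda\subseteq\R^r$ be a linear subspace of co-dimension $j$, and
let $c_1,\dots,c_r>0$. There are a set $I$ of size $j$ and a vector
$y\in\Lambda$ with $c_iy_i=-1$ for $i\notin I$ and $|c_iy_i|\le r$ for
$i\in I$.
\end{lemma}

\begin{proof}
The case $j=0$ is clear. Otherwise, in the coordinates $z_i=c_iy_i$, write
$\Lambda$ as the kernel of a $j\times r$ matrix of rank $j$. Let $I$ index
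$j$ columns whose determinant has the largest absolute value. By Cramer's
rule, every other column is a combination of these with coefficients in
$[-1,1]$. Set $z_i=-1$ outside $I$, and solve for the remaining
coordinates.
\end{proof}

\begin{theorem}\label{thm:codim}
Let $d<r$ and $d\le m\le r$. A correct deterministic algorithm for the
orthant whose calls have co-dimension at most $m$ needs
\[
 Q\ge\binom rd\Big/\binom md
\]
calls, whatever its number of rounds. For $m=d$, the optimal number of
calls is exactly $\binom rd$.
\end{theorem}

\begin{proof}
Suppose $Q\binom md<\binom rd$. We may assume that there are $Q$ rounds of
one call each. Define $R_Q=1$ and $R_{t-1}=drR_t^2$. After round $t$, the
adversary will have a family $\D_t$ of at least $\binom rd-t\binom md>0$
candidates, positive numbers $c^t_i$, and a function with a $G_t$-corner at
$0$, where
\[
 G_t=\Big\{\sum_{i\in D}\lambda_i\one_{\{i\}}\ \Big|\
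       D\in\D_t,\ \lambda_i\in\{c^t_i,\,R_tc^t_i\}\Big\}.
\]
The run on this function will be clean through round $t$. Start with all
$d$-sets and $c^0_i=1$.

Given the call $A$ of round $t$, apply Lemma~\ref{lem:volume} to $\dir A$
and $c^{t-1}$, obtaining $I$ and $y$. Form $\D_t$ by deleting the at most
$\binom md$ candidates contained in $I$. Put
\[
 c^t_i=\begin{cases}c^{t-1}_i,&i\in I,\\
                    drR_t\,c^{t-1}_i,&i\notin I.\end{cases}
\]
Then $[c^t_i,R_tc^t_i]\subseteq[c^{t-1}_i,R_{t-1}c^{t-1}_i]$ for every $i$,
so $G_t\subseteq\conv G_{t-1}$. Corollary~\ref{cor:replay}, with $o'=o=0$,
gives the new function and preserves the earlier rounds. Each $D\in\D_t$
has an element outside $I$, so
\[
 \ip gy\le(d-1)rR_t-drR_t<0\qquad\text{for all }g\in G_t.
\]
By Remark~\ref{rem:descent}, the run stays clean. After round $Q$,
Lemma~\ref{lem:finish} gives a contradiction. The upper bound for $m=d$ is
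Example~\ref{ex:enumerate}.
\end{proof}

\subsection{Randomized Algorithms}

Against a randomized algorithm, the adversary sees only the distribution of
the calls. It cannot delete candidates one call at a time, so it needs a
corner that accommodates all small sets $I(A)$ at once. We work with a
general cone, for use in Section~\ref{sec:fixed}.

\begin{definition}
Fix an integer $L\ge d$. For $T\subseteq[r]$ with $|T|>L$, let $G(T)$ be
the set of vectors $\sum_{i\in T}\lambda_ia_i$ in which every $\lambda_i$
is $0$, $1/(L+1)$ or $1$, and more than $L$ of them are nonzero. For a
$d$-set $D$, let $a_D=\sum_{i\in D}a_i$.
\end{definition}

\begin{lemma}\label{lem:wide}
Let $|T|>L$ and $y\in\R^n$.
\begin{enumerate}
\item If $T'\subseteq T$ and $|T'|>L$, then $G(T')\subseteq G(T)$.
\item If all $\sigma_i(y)\le0$, and at most $L$ of them vanish, then
$h_{G(T)}(y)<0$.
\item We have $\ip{a_D}y\le h_{G(T)}(y)$ for all but at most $\binom Ld$ of
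the $d$-sets $D\subseteq T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two statements follow from the definition. For the third, order
$T$ by decreasing $\sigma_i(y)$, and let $z$ be the value in position
$L+1$. Take $\lambda_i=1$ where $\sigma_i(y)>0$. Take $\lambda_i=1/(L+1)$
at the other indices among the first $L+1$, and $\lambda_i=0$ elsewhere.
This shows that
\[
 h_{G(T)}(y)\ge\sum_{i\in T}\max(\sigma_i(y),0)+\min(z,0).
\]
If $D$ is not contained in the first $L$ indices, it has an element with
$\sigma_i(y)\le z$. Then $\ip{a_D}y$ is at most the right side.
\end{proof}

\begin{proposition}\label{prop:random}
Let $P$ be a cone, $L\ge d$, and $\theta,\eta>0$. Suppose that a random
point $v$ with finite support $V\subset P$ satisfies the following.
\begin{enumerate}
\item[(a)] $\Pr[I\subseteq T(v)]\le\eta$ whenever $|I|>L$.
\item[(b)] $\Pr[i\in T(v)]\ge\theta$ for every $i\in[r]$.
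\end{enumerate}
Suppose also that every $d$-set $D$ is the active set of some $v_D\in P$.
Then every correct randomized $(k,Q)$-algorithm has
\[
 Q>\min\Big\{\frac{\theta}{16k^2\eta},\
      \frac18\Big(\frac{\theta^kr}{2L}\Big)^d\Big\}.
\]
\end{proposition}

\begin{proof}
Suppose that $Q$ is at most both quantities. As $Q\ge1$, we have
$\theta^kr/2>L$. For $t=0,\dots,k$, we construct a point $o_t\in P$ with
active set $T_t$, and a function $f_t$ with a $G(T_t)$-corner at $o_t$.
They do not depend on the seed, and they satisfy
\[
 |T_t|\ge\theta^t\Big(1-\frac1{2k}\Big)^tr,\qquad
 \Pr[\text{the run on $f_t$ is clean through round $t$}]\ge1-\frac t{7k}.
\]
The first inequality implies $|T_t|\ge\theta^kr/2>L$. For $t=0$, take
$o_0=0$ and use Lemma~\ref{lem:model}.

Given $f_{t-1}$, let $E$ be the event that the run is clean through round
$t-1$, with all its minimizers at distance at least $\rho$ from $o_{t-1}$.
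By continuity of measure, we can choose $\rho>0$ so that
\[
 \Pr[E]\ge1-\frac{t-1}{7k}-\frac1{56k}.
\]
Use Definition~\ref{def:lines} with $o=o_{t-1}$. For $v\in V$, let
$\beta(v)$ be the probability, over the seed, that $E$ holds and some call
$A$ of round $t$ has both $v\in V(A)$ and $|I(A)|>L$.

By (a) and Lemma~\ref{lem:lines}.2, the mean of $\beta(v)$ is at most
$Q\eta$. Thus $\beta(v)>1/(8k)$ with probability at most
$8kQ\eta\le\theta/(2k)$. By (b), the mean of
$|T_{t-1}\cap T(v)|/|T_{t-1}|$ is at least $\theta$, and this ratio never
exceeds $1$. So we can fix a $v$ with
\[
 \beta(v)\le\frac1{8k},\qquad
 |T_{t-1}\cap T(v)|\ge\theta\Big(1-\frac1{2k}\Big)|T_{t-1}|.
\]

For $j\le Q$ and $\delta>0$, consider the event that $E$ holds and round
$t$ has a $j$th call $A$, with $v\notin V(A)$ and
$o_{t-1}+\delta v\in A$. For fixed $j$, these events are disjoint by
Lemma~\ref{lem:lines}.1. So, outside a countable set of $\delta$, they have
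probability zero for all $j$. Choose such a $\delta$, small enough for
Corollary~\ref{cor:replay} with $G'=G(T_{t-1}\cap T(v))$. Put
$o_t=o_{t-1}+\delta v$, and let $f_t$ be the resulting function.

On $E$, Lemma~\ref{lem:wide}.1 shows that the first $t-1$ rounds are
unchanged and clean. Outside a further event of probability $\beta(v)$,
every call $A$ of round $t$ either misses $o_t$ or has $|I(A)|\le L$. In
the second case, $h_{G(T_t)}(y_A)<0$ by Lemmas~\ref{lem:lines}.3 and
\ref{lem:wide}.2. The run is then clean through round $t$. Since
$1/56+1/8=1/7$, the induction is complete.

Now choose $\rho>0$ so that, with probability at least $5/6$, the whole run
on $f_k$ is clean and has all its minimizers at distance at least $\rho$
from $o_k$. For each $d$-set $D\subseteq T_k$, apply Lemma~\ref{lem:move}
with $G'=\{a_D\}$ and $o'=o_k+\delta v_D$, for a small $\delta>0$. Call the
result $f_D$. It is smooth, its gradient at $o'$ is $a_D$, and $T(o')=D$.
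So $f_D$ is admissible with optimum $o'$. These optima are distinct for
distinct $D$.

Fix a seed in the event just chosen. By Corollary~\ref{cor:replay} and
Lemma~\ref{lem:wide}.3, the runs on $f_D$ and $f_k$ coincide for all but at
most $Q\binom Ld$ sets $D$. Their common output is right for at most one
$D$. So the probability of success, averaged over $D$, is at most
\[
 \frac16+\frac{Q\binom Ld+1}{\binom{|T_k|}d}
 \le\frac16+2Q\Big(\frac L{|T_k|}\Big)^d
 \le\frac16+\frac14<\frac12.
\]
The algorithm is therefore not correct.
\end{proof}

\begin{theorem}\label{thm:random}
There is an absolute constant $c>0$ such that, for $d<r$, every correct
randomized $(k,Q)$-algorithm for the orthant has
\[
 Q\ge\Big(\frac{c\,r}{kd\log r}\Big)^d.
\]
\end{theorem}

\begin{proof}
We may assume $k\le r$, since otherwise the bound is below $1$ for small
$c$. Draw $v$ as in Theorem~\ref{thm:rounds}, and take
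$v_D=\one_{[r]\setminus D}$. Proposition~\ref{prop:random} applies with
\[
 \theta=\frac k{k+1},\qquad
 L=\big\lceil(k+1)\ln(32k^2r^d)\big\rceil,\qquad
 \eta=e^{-L/(k+1)}.
\]
The first term of its minimum is at least $r^d$. Since $\theta^k>1/e$, we
obtain $Q>\frac18(r/(2eL))^d$. Finally, $L=O(kd\log r)$.
\end{proof}

\section{Fixed Dimension}\label{sec:fixed}

The orthant has as many dimensions as constraints, whereas \cite{NS} is
mainly aimed at $r\gg n$. We now let $r$ grow with $n$, $d$ and $k$ fixed.
Implied constants in this section depend on these three parameters.

Proposition~\ref{prop:random} asks for a random face that lies on any one
hyperplane fairly often, but rarely on all of a given large set of them.
Points and hyperplanes of an integer grid have this kind of incidence
pattern; compare Brass and Knauer \cite{BK}. We turn the hyperplanes into
supporting hyperplanes by squaring their equations, a device used by
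Erickson \cite{Erickson}.

For an integer $\kappa\ge1$ and $r>d$, put
\[
 s=\lceil r^{1/\kappa}\rceil,\qquad \ell=d\kappa+d+2,\qquad
 \nu=\ell+2\kappa=(d+2)(\kappa+1).
\]
An affine space of dimension $j$ contains at most $s^j$ points of
$[s]^\nu$, since it projects injectively onto some $j$ coordinates.

\begin{lemma}\label{lem:grid}
There are $b_1,\dots,b_r\in[s]^\nu$ such that any $d+1$ of them are
linearly independent, and any $2\ell-1$ of them have rank at least $\ell$.
\end{lemma}

\begin{proof}
Choose them independently and uniformly. If the first property fails, one
vector lies in the span of $d$ others. This has probability at most
$r^{d+1}s^{d-\nu}\le s^{-\kappa-2}$. If the second fails, some $\ell$
vectors lie in the span of $\ell-1$ others. This has probability at most
$r^{2\ell-1}s^{(\ell-1-\nu)\ell}\le s^{-\ell}$. As $s\ge2$, the two bounds
sum to less than $1$.
\end{proof}

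\begin{theorem}\label{thm:fixed}
Fix $d$, $k$ and $n\ge36d^2$. For all large $r$, there is a cone in $\R^n$
with $r$ constraints on which every correct randomized $(k,Q)$-algorithm
has
\[
 Q=\Omega\big(r^{\,d-24kd^2/\sqrt n}\big).
\]
\end{theorem}

\begin{proof}
Let $\kappa=\lfloor\sqrt n/(6d)\rfloor$. Then $\kappa\ge\sqrt n/(12d)$ and
$\nu\le6d\kappa\le\sqrt n$. The symmetric $\nu\times\nu$ matrices thus form
a space of dimension at most $n$. Take
\[
 P=\{X\mid b_i^{\mathsf T}Xb_i\ge0\text{ for }i\in[r]\},
\]
with the $b_i$ of Lemma~\ref{lem:grid}, and add unconstrained coordinates
to reach dimension $n$.

Let $w',w''$ be independent and uniform in $[s]^\nu$. Put $w=w'-w''$ and
$v=ww^{\mathsf T}$. Then $v\in P$, and $i\in T(v)$ exactly when
$\ip{b_i}{w'}=\ip{b_i}{w''}$. These two numbers are independent and
identically distributed in $[\nu s^2]$. By the Cauchy--Schwarz inequality,
condition (b) of Proposition~\ref{prop:random} holds with
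$\theta=1/(\nu s^2)$.

Let $L=2\ell-2$. If $|I|>L$, then, given $w''$, the event
$I\subseteq T(v)$ confines $w'$ to an affine space of co-dimension at least
$\ell$. So (a) holds with $\eta=s^{-\ell}$.

For a $d$-set $D$, let $v_D$ be the orthogonal projection onto
$\{b_i\mid i\in D\}^\perp$. Then $v_D\in P$, and $T(v_D)=D$ because any
$d+1$ of the $b_i$ are independent.

We can now apply the proposition. The first term of its minimum is
$s^{\ell-2}/(16k^2\nu)\ge r^ds/(16k^2\nu)$, which exceeds $r^d$ for large
$r$. The second is $\Omega(r^{d-2kd/\kappa})$, and
$2kd/\kappa\le24kd^2/\sqrt n$.
\end{proof}

Some dependence on $n$ is unavoidable. The following bound adapts the
reweighting method of Clarkson \cite{Clarkson}, with weights taken from the
surviving candidates.

\begin{proposition}\label{prop:upper}
Fix $n$, $d$ and $k$. Every polyhedron in $\R^n$ with $r\ge2$ constraints
has a correct deterministic $(k,Q)$-algorithm with
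\[
 Q=O\big(r^{\,dn/(n+k-1)}\log^nr\big).
\]
\end{proposition}

\begin{proof}
We use the $\varepsilon$-net theorem \cite{HW} in the following form. For
any nonnegative weights on finitely many half-spaces in $\R^n$, and any
$0<\varepsilon\le1/2$, there is a subset $N$ of
$O(\varepsilon^{-1}\log\varepsilon^{-1})$ half-spaces such that every point
satisfying $N$ violates at most an $\varepsilon$ fraction of the total
weight.

Put $u=r^{d/(n+k-1)}$ and $\varepsilon=1/(2du)$. Keep a family $\D$ of
candidates containing $T(x^*)$, initially all $d$-sets. In each of the
first $k-1$ rounds, weight each constraint by the number of candidates
containing it, and take such a net $N$. Call every nonempty intersection of
at most $n$ of its hyperplanes, including $\R^n$. The best minimizer that
satisfies $N$ is the optimum $x_N$ under the constraints in $N$.

If $x_N\in P$, then $x_N=x^*$ and we stop. Otherwise $f(x_N)<f(x^*)$. Since
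$x^*$ is optimal under the constraints of $T(x^*)$ alone, $x_N$ violates
one of them. We keep only the candidates containing a violated constraint.
There are at most $\varepsilon d|\D|\le|\D|/u$ of these.

Each such round makes $O(u^n\log^nr)$ calls. At most $r^d/u^{k-1}=u^n$
candidates reach the last round, where we treat them as in
Example~\ref{ex:enumerate}.
\end{proof}

\section{Conclusion}

We asked whether a parallel method can exploit a small active set better
than the enumeration in \cite{NS} does. For fixed $d$, the exponent $d$
cannot be lowered with $r^{o(1)}$ rounds. For fixed $d$ and $k$, the best
exponent in dimension $n$ tends to $d$ as $n$ grows.

The hard functions are smooth and strongly convex, and their optima have
independent active constraints with positive multipliers. We have put no
bound on their conditioning, however, and the results concern exact
minimization with a black box. They do not apply to approximate solutions,
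or to quadratic objectives, which a single reply determines.

Two questions remain. The first is whether $r^{\Omega(d)}$ calls are still
needed when neither the rounds nor the co-dimension are limited. The second
is how many rounds it takes to lower the exponent by a constant in
dimension $n$. For fixed $d$, Theorem~\ref{thm:fixed} and
Proposition~\ref{prop:upper} place this number between the orders $\sqrt n$
and $n$.

\end{document}
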